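# A Short Proof of the Nonexistence of a Universal Nonlinearity for Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The natural gradient algorithm for blind source separation needs a nonlinearity that suits the sources. Mathis and Douglas stated that no fixed odd power series satisfies the local stability condition for all sub- and super-Gaussian signals, and they argued by induction on the degree. We give a short proof that uses neither series nor moment inequalities. It applies to every odd nonlinearity of locally bounded variation, and it stays within the generalized Gaussian family, with the variance left free. Stability for the sub-Gaussian members forces an average of the nonlinearity to be monotone, and this excludes the Laplacian signal. Separate lemmas treat a prescribed variance: within the same family for polynomials, and among all symmetric signals for general nonlinearities.**

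***Index Terms*—Blind source separation, generalized Gaussian distribution, local stability, universal nonlinearities.**

## I. Introduction

BLIND source separation recovers independent signals $\boldsymbol{s}_t$ from an unknown mixture $\boldsymbol{x}_t=\boldsymbol{A}\boldsymbol{s}_t$ by adapting the outputs $\boldsymbol{u}_t=\boldsymbol{W}_t\boldsymbol{x}_t$. A standard method is the natural gradient rule [1]

$$\boldsymbol{W}_{t+1}=\boldsymbol{W}_t+\mu\left(\boldsymbol{I}-\boldsymbol{g}(\boldsymbol{u}_t)\boldsymbol{u}_t^T\right)\boldsymbol{W}_t \tag{1}$$

in which an odd function $g$ acts on each output. All sources are taken to be symmetric about zero. Local analyses of such rules [2]–[4] lead to the stability condition

$$\frac{\sigma_X^2E\{g'(X)\}}{E\{Xg(X)\}}>1 \tag{2}$$

for a separated output $X$ of variance $\sigma_X^2$.

Since the source distributions are unknown, one would like a single $g$ that satisfies (2) for all sub- and super-Gaussian signals. The main result of Mathis and Douglas [5, Sec. III] is that no odd polynomial or convergent power series does so, even among generalized Gaussian signals. They derive moment inequalities from estimates of gamma functions and then add Taylor terms one at a time, distinguishing cases by the sign of the denominator in (2). We know of no other proof of this result.

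Several related facts are known. Hyvärinen and Oja [6] classify unit-variance sources by the sign of $E\{g'(X)-Xg(X)\}$, a linear function of the density. Jha *et al.* [7] give non-Gaussian sources on which standard contrast functions degenerate. The monotonicity of $g(u)/u$, for a score function $g$, was used to define sub- and super-Gaussianity in [8] and was studied further in [9].

In this paper, we express (2) through an average of $g(u)/u$ and obtain the result in two steps.

- *Uniform signals*, as limits of sub-Gaussian ones, force this average to be monotone.
- *The Laplacian signal* violates (2) once that monotonicity holds.

The second step borrows two classical ideas: Khintchine's representation of a unimodal density as a mixture of uniform ones [10, Ch. V], and the comparison of integrals through a single sign change, as in [11]. Both are carried out explicitly, so no result is needed from those works.

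Section II contains the whole proof. Section III adds remarks on the variance, none of which is used in that proof.

## II. Proof of the Nonexistence of a Universal Nonlinearity

### A. Problem Statement

A *nonlinearity* is an odd function $g:\mathbb{R}\to\mathbb{R}$ of bounded variation on bounded intervals. This includes all odd polynomials and everywhere convergent odd power series, as well as the hyperbolic tangent, sign, and threshold functions. If $g$ is not smooth, $g'$ is its distributional derivative, so that $E\{g'(X)\}=\int p_X\,dg$. Write

$$S(X)=\sigma_X^2E\{g'(X)\},\qquad C(X)=E\{Xg(X)\}.$$

We call $g$ *stable for $X$* if both expectations converge absolutely and (2) holds. Whatever the sign of the denominator, (2) is equivalent to

$$C(X)\,\bigl(S(X)-C(X)\bigr)>0. \tag{3}$$

The generalized Gaussian densities are

$$p_{\alpha,\beta}(u)=\frac{e^{-|u/\beta|^\alpha}}{2\beta\,\Gamma(1+1/\alpha)},\qquad \alpha,\beta>0. \tag{4}$$

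They are sub-Gaussian for $\alpha>2$ and super-Gaussian for $\alpha<2$. The claim of [5] is that no $g$ is stable for all of these signals with $\alpha\ne2$.

### B. Uniform and Laplacian Signals

For $a>0$, define

$$H(a)=\frac{1}{a^3}\int_0^a u\,g(u)\,du. \tag{5}$$

This function is locally Lipschitz. If $g$ is continuous at $a$, then $ag(a)=3a^2H(a)+a^3H'(a)$. For such an $a$, the uniform signal $U_a$ on $[-a,a]$ has variance $a^2/3$ and $E\{g'(U_a)\}=g(a)/a$. Hence

$$C(U_a)=a^2H(a),\qquad S(U_a)-C(U_a)=\tfrac13a^3H'(a). \tag{6}$$

The Laplacian signal $L$ has density $p_{1,1}(u)=\frac12e^{-|u|}$ and variance $2$. Suppose that its two expectations converge absolutely. Integration by parts gives $S(L)=2\int_0^\infty g(u)e^{-u}du$, while $C(L)=\int_0^\infty ug(u)e^{-u}du$. Insert

$$e^{-u}=u\int_u^\infty\left(\frac1a+\frac1{a^2}\right)e^{-a}da\qquad\text{and}\qquad e^{-u}=\int_u^\infty e^{-a}da$$

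into these two integrals, respectively. Since $\int_0^\infty(1+u)|g(u)|e^{-u}du<\infty$, we may exchange the order of integration, which yields

$$S(L)=\int_0^\infty H(a)\,(2a^2+2a)\,e^{-a}da,\qquad C(L)=\int_0^\infty H(a)\,a^3e^{-a}da. \tag{7}$$

### C. Stability Analysis

*Theorem:* A nonlinearity that is stable for every density (4) with $\alpha>2$ and $\beta>0$ is not stable for $L$. Consequently, no fixed nonlinearity in (1) is stable for all sub- and super-Gaussian signals, even within the generalized Gaussian family.

*Proof:* Let $a>0$ be a continuity point of $g$. As $\alpha\to\infty$, the density $p_{\alpha,a}$ tends to that of $U_a$ except at $\pm a$, where $dg$ has no mass. For $\alpha\ge3$, it is bounded by a constant multiple of $p_{3,a}$, because $t^\alpha\ge t^3-1$ for $t\ge0$. Dominated convergence in (3), followed by (6), gives

$$H(a)H'(a)\ge0.$$

This holds for all but countably many $a$, so $H^2$ is nondecreasing. Thus, $H$ cannot return to zero after leaving it, and it never changes sign. Replacing $g$ by $-g$ does not affect (3). We may therefore assume that $H$ is nonnegative and nondecreasing.

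Suppose that $g$ is also stable for $L$, so that (7) applies and $C(L)\ge0$. The weight

$$w(a)=(a^3-2a^2-2a)\,e^{-a}$$

has integral $6-4-2=0$ over $(0,\infty)$. It is negative below $a_0=1+\sqrt3$ and positive above $a_0$. Therefore

$$C(L)-S(L)=\int_0^\infty\bigl(H(a)-H(a_0)\bigr)\,w(a)\,da\ge0$$

since the integrand is nonnegative. This contradicts (3). □

## III. The Role of the Variance

The theorem, like the problem statement of [5], places no restriction on $\sigma_X$. One may instead prescribe the variance, or impose the equilibrium condition $C(X)=1$ of (1). The following lemmas address these variants.

### A. Polynomial Nonlinearities

*Lemma 1:* Let $g$ be an odd polynomial, and fix $\sigma>0$. For all sufficiently small $\alpha$, $g$ is not stable for the generalized Gaussian signal with shape $\alpha$ and variance $\sigma^2$.

*Proof:* A linear $g$ has $S=C$, so let the leading term be $t_Ku^K$ with $K\ge3$. Put $m_j=E\{X^j\}$. By Stirling's formula, as $\alpha\to0$,

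$$\frac{m_4}{\sigma^4}=\frac{\Gamma(5/\alpha)\Gamma(1/\alpha)}{\Gamma(3/\alpha)^2}\sim\frac{3}{\sqrt5}\left(\frac{5^5}{3^6}\right)^{1/\alpha}\to\infty.$$

The Cauchy–Schwarz inequality gives $m_{j+2}/m_j\ge m_4/\sigma^2$ for even $j\ge2$. Hence $S=o(m_{K+1})$ and $C\sim t_Km_{K+1}$, and the ratio in (2) tends to zero. □

### B. General Nonlinearities

For general $g$, we allow signals outside the family (4) and classify them by the sign of the kurtosis $\kappa_4=E\{X^4\}/\sigma_X^4-3$. The argument combines the linearity underlying [6] with Stein's identity $S(N)=C(N)$ for Gaussian $N$ [12], which is an integration by parts.

We assume that the expectations in (2) converge absolutely for every Gaussian signal. Otherwise, they fail to do so for every Laplacian signal, and $g$ is not stable for any of those.

*Lemma 2:* Under this assumption, the following statements hold.

1. For every $\sigma>0$, there is a symmetric $X$ with variance $\sigma^2$ and $\kappa_4\ne0$ for which $g$ is not stable.
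2. There is a symmetric $X$ with $\kappa_4\ne0$ such that either $C(X)=1$ and $g$ is not stable for $X$, or $C(cX)\ne1$ for all $c>0$.

*Proof:* Suppose first that $g(u)=t_1u+t_3u^3$ almost everywhere, with $t_3\ne0$. Lemma 1 gives statement 1. Since $S-C=-t_3\sigma_X^4\kappa_4$, a signal with $t_3\kappa_4>0$ has $S<C$ at every scale, which gives statement 2.

For any other $g$, the function $u^4$ is not almost everywhere a linear combination of $1$, $u^2$, and $ug(u)$. Indeed, the constant term would vanish because $g$ is bounded near zero, and $g$ would be cubic. Let $N$ be Gaussian with variance $\sigma^2$ and density $\varphi$. A linear functional outside the span of finitely many others cannot vanish on their common kernel. Hence, some even continuous $h$ with $|h|\le1$ satisfies

$$E\{h(N)\}=E\{N^2h(N)\}=E\{Ng(N)h(N)\}=0,\qquad E\{N^4h(N)\}>0.$$

The densities $(1\pm h)\varphi$ define signals $X_\pm$ with variance $\sigma^2$ and kurtoses of opposite sign. They satisfy

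$$C(X_\pm)=C(N),\qquad S(X_+)+S(X_-)=2S(N)=2C(N).$$

The left-hand sides of (3) for $X_+$ and $X_-$ therefore sum to zero and cannot both be positive. This proves statement 1. It also proves statement 2 if $C(N)=1$ for some $\sigma$.

If there is no such $\sigma$, then $C(N)-1$, being continuous in $\sigma$, has a constant sign. Take for $p_X$ the average of two zero-mean Gaussian densities with different variances. Then $\kappa_4>0$, and $C(cX)-1$ has that same sign for every $c>0$. □

Thus, some source either has no separating equilibrium or has one that violates (2). If $ug(u)$ is strictly increasing for $u>0$, then $C(cX)$ is strictly increasing in $c$, and that source has no other equilibrium scale.

### C. The Gaussian Limit

The induction in [5, eqs. (59)–(63)] bounds each new Taylor coefficient from above and below, and infers a contradiction because the two bounds merge as $\alpha\to2$. This step leaves open that the coefficient equals their common limit, and that case does occur. The Appendix shows that, at unit variance,

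$$g(u)=8u^3-u^5 \tag{8}$$

is stable for all $\alpha\ne2$ sufficiently close to $2$. Members of (4) near the Gaussian, at a single variance, therefore cannot establish the theorem. We make no claim about nonpolynomial $g$ when both the family (4) and the variance are prescribed.

## IV. Conclusions

No odd nonlinearity of locally bounded variation satisfies the stability condition (2) for the generalized Gaussian signals of all variances and all shapes $\alpha\ne2$. The obstruction lies in the single function $H$: the sub-Gaussian signals make $|H|$ nondecreasing, and the Laplacian signal then fails. The proof needs one limit, one exchange of integrals, and the sign of a quadratic.

## Appendix
## Stability of (8) Near the Gaussian

Put $s=1/\alpha$. At unit variance,

$$m_4=\frac{\Gamma(5s)\Gamma(s)}{\Gamma(3s)^2},\qquad m_6=\frac{\Gamma(7s)\Gamma(s)^2}{\Gamma(3s)^3}$$

and (8) gives $C=8m_4-m_6$ and $S-C=m_6-13m_4+24$. Let $\psi=\Gamma'/\Gamma$. We differentiate logarithmically in $s$ and use $\psi(x+1)=\psi(x)+1/x$ and $\psi'(1/2)=\pi^2/2$. At $s=1/2$, this yields

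$$(m_4,m_4',m_4'')=(3,\;4,\;12\pi^2-112)$$

$$(m_6,m_6',m_6'')=(15,\;52,\;180\pi^2-1584).$$

At this point, $C=9$, while $S-C$ vanishes together with its first derivative and has second derivative $24\pi^2-128>0$. Hence, (3) holds in a punctured neighborhood of $\alpha=2$. □

## References

[1] S.-I. Amari, A. Cichocki, and H. H. Yang, "A new learning algorithm for blind signal separation," *Adv. Neural Inform. Process. Syst.*, vol. 8, pp. 757–763, 1996.

[2] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, pp. 3017–3030, 1996.

[3] S.-I. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

[4] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.

[5] H. Mathis and S. C. Douglas, "On the existence of universal nonlinearities for blind source separation," *IEEE Trans. Signal Processing*, vol. 50, pp. 1007–1016, 2002.

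[6] A. Hyvärinen and E. Oja, "Independent component analysis by general nonlinear Hebbian-like learning rules," *Signal Process.*, vol. 64, pp. 301–313, 1998.

[7] A. Jha, M. Besserve, and S. Buchholz, "Linear independent component analysis via optimal transport," arXiv:2607.14081, 2026.

[8] A. Benveniste, M. Goursat, and G. Ruget, "Robust identification of a nonminimum phase system: Blind adjustment of a linear equalizer in data communications," *IEEE Trans. Automat. Contr.*, vol. 25, pp. 385–399, 1980.

[9] J. A. Palmer, K. Kreutz-Delgado, and S. Makeig, "Strong sub- and super-Gaussianity," in *Latent Variable Analysis and Signal Separation*. Berlin, Germany: Springer, 2010.

[10] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[11] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, pp. 1251–1279, 1963.

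[12] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.
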